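# The exact minimax risk for Lévy densities that are smooth on the domain of estimation only

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional Lévy process is observed with bounded mesh size $\Delta$ up to time $T\to\infty$. Its Lévy density is estimated in $L^2$ on a compact domain with $C^2$-boundary away from the origin. We assume $k$ square-integrable derivatives on this domain and no smoothness outside it. The big jumps have a bounded density and a first moment, and the covariance of the Brownian part and the small jumps is at most $s^2I$. We show that the rate $T^{-2k/(2k+d)}$ is attainable if, and only if, $\Delta T^{2/(2k+d)}\log T$ stays bounded. If this quantity tends to infinity, a layer along the boundary becomes invisible, and we find its width $\delta$ explicitly. The minimax risk over a Sobolev ball of radius $R$ is then asymptotically $R^2\delta^{2k}/\mu_k$, where $\mu_k$ is the first eigenvalue of a cantilever problem. For regular sampling schemes in this regime, given $s$ and an upper bound for $k$, a penalised estimator comes arbitrarily close to this constant without knowledge of $k$ or $R$.

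**Keywords:** Lévy density, boundary layer, exact minimax constant, minimum-phase filter, adaptive estimation

**AMS Subject Classification:** 60G51, 62G07, 62G20, 62M05

## 1. Introduction

### 1.1. Lévy processes

Let $X$ be a $d$-dimensional Lévy process with $X_0=0$ and Lévy density $f$. For a fixed truncation level $\varepsilon>0$, the Lévy–Khintchine formula reads $E e^{\mathrm iu\cdot X_t}=e^{t\psi(u)}$ with

$$\psi(u)=\mathrm ib\cdot u-\tfrac12u\cdot\Sigma u+\int\big(e^{\mathrm iu\cdot x}-1-\mathrm iu\cdot x\,1_{\{|x|\le\varepsilon\}}\big)f(x)\,dx .\tag{1}$$

We call $(b,\Sigma,f)$ the triplet of $X$. On a time grid of mesh size $\Delta$, every jump is seen through a Brownian blur of order $\sqrt\Delta$. The jumps with sizes in a set $\mathbb D$ are therefore mixed with those whose sizes lie just outside it.

### 1.2. Methodology

Ueltzhöfer and Klüppelberg (2011) estimate $f$ on a compact set $\mathbb D$ away from the origin by penalised projection. They state the rate $T^{-2k/(2k+d)}$ for the mean squared error, provided that $T\Delta$ is bounded and $k>d/4$. A particular feature of their model is that $f$ has Sobolev smoothness $k$ on $\mathbb D$ itself. Beyond the boundary it is merely bounded.

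We ask how far the rough part of $f$ reaches into $\mathbb D$. For smooth domains and coarse sampling, in a sense made precise below, the reach is asymptotically

$$\delta=\frac{2s\sqrt\Delta}{\pi}\Big(\sqrt{\log(T\rho^{d})}-\sqrt{\log(T\rho^{2k+d-1})}\Big),\qquad \rho:=\sqrt{\frac{\Delta}{\log T}},\tag{2}$$

where $s$ bounds the volatility. At smaller depths, a suitable disturbance outside $\mathbb D$ conceals a change of $f$ of the full size that the smoothness permits. At larger depths, $f$ can be estimated with an error of smaller order. This determines the minimax risk, including its constant. It also yields a necessary and sufficient sampling condition for the rate $T^{-2k/(2k+d)}$.

Projection estimators for Lévy densities go back to Figueroa-López and Houdré (2006) and Figueroa-López (2009). Our pilot estimator belongs to the spectral approach of Belomestny and Reiß (2006) and Neumann and Reiß (2009). The closest results known to us are the local risk bounds of Kappus (2015, Section 3.2) and Steffen (2023, Theorem 1). Both require smoothness on a neighbourhood of the domain, so no layer arises. For fixed $\Delta$ and a Brownian component, Steffen obtains a squared uniform error of order $(\log T)^{-k}$ under Hölder smoothness $k>1$. In our class the minimax risk is larger by the factor $(\log\log T)^{2k}$. Duval, Jalal and Mariucci (2024) cover several sampling regimes, but estimate the density of the increments. Exact constants for deconvolution with dominating bias, under global smoothness, are due to Butucea and Tsybakov (2008).

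Several of our tools are classical. The gain of a causal filter forces a delay (Paley and Wiener 1934; Bode 1945). Recovery from Fourier data deteriorates near a discontinuity (Tadmor 2007), and our least favourable perturbations are related to superoscillations (Berry 1994). The extrapolation step follows the optimal recovery method of Melkman and Micchelli (1979), and the selection rule is that of Lepski (1990). To our knowledge, the width (2) and the resulting minimax theorem are new.

Section 2 describes the problem and the estimator. Section 3 contains the main results, and Section 4 gives examples. The proofs are collected in the appendix.

## 2. Penalised estimation with causal filters

### 2.1. The statistical problem

At stage $n$ we observe the $T_n/\Delta_n$ increments $\Delta_i^nX:=X_{i\Delta_n}-X_{(i-1)\Delta_n}$. The index $n$ is usually suppressed, and all limits refer to $n\to\infty$. We write $\mathcal Fg(u):=\int e^{\mathrm iu\cdot x}g(x)\,dx$.

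**Assumption 2.1** (domain)**.** *The set $\mathbb D$ is the closure of a non-empty bounded open set with $C^2$-boundary, and $a:=\operatorname{dist}(0,\mathbb D)>0$.*

For $d=1$, these are the finite unions of non-degenerate compact intervals that avoid the origin. Assumption 2.1 is in force throughout. We set $\mathbb D_r:=\{x\in\mathbb D:\operatorname{dist}(x,\partial\mathbb D)\ge r\}$ and

$$|g|_k^2:=\sum_{i_1,\dots,i_k=1}^d\|\partial_{i_1}\cdots\partial_{i_k}g\|_{L^2(\mathbb D)}^2 .$$

The associated bilinear form is $\langle\cdot,\cdot\rangle_k$.

Fix $s>0$ and $0<\varepsilon\le a/(8d+8)$, and let $f_\varepsilon:=f1_{\{|x|>\varepsilon\}}$. For $k\in\mathbb N$ and $M,R>0$, the class $\Theta_k(M,R)$ consists of all triplets with $f_{|\mathbb D}\in\mathcal W^{k,2}(\mathbb D)$ and

$$\Sigma+\int_{|x|\le\varepsilon}xx^\top f(x)\,dx\le s^2I,\qquad |b|+\|f_\varepsilon\|_\infty+\int|x|f_\varepsilon(x)\,dx\le M,\qquad |f|_k\le R .$$

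Jumps of infinite variation are allowed. Our object of study is the minimax risk

$$\mathcal R_n(r):=\inf_{\hat f}\sup_{\Theta_k(M,R)}E\|\hat f-f\|^2_{L^2(\mathbb D_r)},$$

where the infimum is taken over all estimators based on the increments.

**Assumption 2.2** (coarse sampling of order $k$)**.** *We have $T\to\infty$, $\sup_n\Delta_n<\infty$ and $\Delta T^{2/(2k+d)}\log T\to\infty$.*

This implies coarse sampling of every smaller order. We call the scheme *regular* if

$$\gamma:=\lim\frac{\log(1/\Delta)}{\log T}$$

exists. Under Assumption 2.2, every subsequence has a regular subsequence, and $0\le\gamma\le2/(2k+d)$. For the rest of Section 2 the scheme is regular. We set

$$\omega:=\log(1/\rho),\qquad \ell:=s\rho\omega,\qquad t_k^2:=1-\tfrac{2k+d-1}{2}\gamma,\qquad t_*^2:=1-\tfrac d2\gamma .$$

Then $0<t_k\le t_*\le1$, $\omega\to\infty$ and $\rho=T^{-\gamma/2+o(1)}$. Moreover,

$$\frac\delta\ell\to\tau_k:=\frac{2(2k-1)}{\pi(t_k+t_*)}\qquad\text{and}\qquad T\ell^{2k+d}\to\infty .\tag{3}$$

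The first limit follows by rationalising (2). The second is clear if $\gamma<2/(2k+d)$. In the remaining case $\ell\asymp\sqrt{\Delta\log T}$, and it is Assumption 2.2.

### 2.2. Causal filters

A *profile with plateau* $c>0$ is a smooth even function $q:\mathbb R\to[0,c]$ that vanishes near zero and equals $c$ outside a compact set. Write $c-q=\mathcal Fm$, where $m$ is a real, even Schwartz function. We define

$$Q(t):=c-2\int_0^\infty e^{\mathrm ity}m(y)\,dy,\qquad \tau=\tau(q):=\frac1\pi\int\frac{q(t)}{t^2}\,dt,$$

$$B(u):=\exp\big(-\omega\,[\,Q(s\rho u)+\mathrm i\tau s\rho u\,]\big)\qquad(u\in\mathbb R).$$

In engineering terms, $B$ is a minimum-phase filter from which the group delay $\tau\ell$ has been removed.

**Lemma 2.3** (minimum-phase filter)**.**

*(a) We have $|B(u)|=\rho^{q(s\rho u)}$.*

*(b) The function $B$ is the Fourier transform of a finite signed measure on $[-\tau\ell,\infty)$. The function $1/\overline B$ is the Fourier transform of one on $(-\infty,-\tau\ell]$.*

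*(c) If $\rho^2\omega/h^2\to0$, then $v\mapsto B(v/h)^{\pm1}$ converges to $1$ locally uniformly with all derivatives, and*

$$\big|\partial_v^{\,i}B(v/h)^{\pm1}\big|\le C_i(1+v^2)^i\rho^{\pm q(s\rho v/h)}\qquad(i\ge0).$$

We shall use $B$ for estimation and $1/\overline B$ for the lower bound. The two corresponding profiles can have almost the same delay.

**Lemma 2.4** (nearly optimal profiles)**.** *Let Assumption 2.2 hold and let $\eta>0$.*

*(a) There is a profile with $c>k-\frac12$ and $\tau\le\tau_k+\eta$ such that $q=c$ on $\{|t|\ge t'\}$ for some $t'<t_*$, and $t^2-\gamma q(t)<t_k^2$ for all $|t|<t_*$.*

*(b) There is a profile with $c<k-\frac12$ and $\tau\ge\tau_k-\eta$ such that $q=0$ on $\{|t|\le t'\}$ for some $t'>t_k$, and $t^2-\gamma q(t)>t_k^2$ for all $|t|>t_k$.*

### 2.3. The pilot estimator

Let sampling be coarse of order $K$. Fix $\eta\in(0,1)$ and a working order $j\in\{1,\dots,K\}$. Take $q,c,\tau,t'$ from Lemma 2.4(a) with $j$ in place of $k$. Choose $t'<t''<t_\circ<t_*$, and $\beta\in(0,\frac14)$ so small that

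$$c\ge j-\tfrac12+\beta\qquad\text{and}\qquad t^2-\gamma q(t)\le t_j^2-4\beta\quad(|t|\le t'').\tag{4}$$

Let $\chi,\chi_0$ be smooth even cut-off functions with $1_{[-t',t']}\le\chi\le1_{[-t'',t'']}$ and $1_{[-1,1]}\le\chi_0\le1_{[-2,2]}$. The bandwidth is

$$h:=\ell\max\{\omega^{-1/4},\,(T\ell^{2K+d})^{-1/(2d)}\}.$$

By (3), it satisfies

$$h=o(\ell),\qquad \rho^2\omega/h^2\to0,\qquad (Th^d)^{-1}=o(\ell^{2K}).\tag{5}$$

Fix a real function $\kappa\in C_c^\infty(0,1)$ with integral one. Let $P$ be the Taylor polynomial of degree $K-1$ at zero of $1/(\mathcal F\kappa(v)B(v/h))$. We define a real kernel $G$ on $\mathbb R$ by

$$\mathcal FG(v):=\mathcal F\kappa(v)\,P(v)\,B(v/h)\,\chi(s\rho v/h).$$

Set $\delta':=(\tau+\eta)\ell$. For $x\in\mathbb D_{\delta'}$, we define a kernel $G_x$ on $\mathbb R^d$ by

$$\mathcal FG_x(v):=\begin{cases}\mathcal FG(v\cdot\nu)\,\chi_0(|v-(v\cdot\nu)\nu|),&\operatorname{dist}(x,\partial\mathbb D)\le\rho^{1-\beta},\\ \chi_0(|v|),&\text{otherwise.}\end{cases}$$

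Here $\nu$ is the inner unit normal at the boundary point nearest to $x$. In the first case we say that $x$ lies in the *collar*.

Let $\hat\varphi$ be the empirical characteristic function of the increments, and let $U:=t_\circ/(s\rho)$. If $\hat\varphi$ has no zero in $\{|u|\le U\}$, let $\Delta\hat\psi$ be its continuous logarithm on this ball with $\hat\psi(0)=0$. Otherwise let $\hat\psi:=0$. For large $n$ the ball contains the support of $\mathcal FG_x(-h\,\cdot)$, and we set

$$\hat S(x):=(2\pi)^{-d}\int e^{-\mathrm iu\cdot x}\mathcal FG_x(-hu)\,\hat\psi(u)\,du .\tag{6}$$

The *pilot estimator* $\tilde f_j$ is $\hat S$ truncated to the range $[0,1/\rho]$.

### 2.4. Penalisation and model selection

The pilot estimator is defined on $\mathbb D_{\delta'}$ only. The cost of extending it to $\mathbb D$ is governed by

$$\mu_j:=\min\Big\{\int_0^1|g^{(j)}|^2:\ \int_0^1g^2=1,\ g(1)=\dots=g^{(j-1)}(1)=0\Big\}.$$

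We have $\mu_1=\pi^2/4$, and $\mu_2\approx12.36$ is the first eigenvalue of a cantilever beam.

**Lemma 2.5** (layer inequality)**.** *For every $j$ and $\eta>0$ there is a $\Lambda<\infty$ with the following property. Set*

$$\mathfrak B(g,g):=\Lambda\|g\|^2_{L^2(\mathbb D_{\delta'})}+\delta'^{\,2j}|g|_j^2 .$$

*Then, for all sufficiently small $\delta'$, all $r\ge0$ and all $g\in\mathcal W^{j,2}(\mathbb D)$,*

$$\|g\|^2_{L^2(\mathbb D_r)}\le\Big(\frac{(1-r/\delta')_+^{2j}}{\mu_j}+\eta\Big)\,\mathfrak B(g,g).$$

In particular, $\mathfrak B$ is coercive. Hence the penalised estimator

$$\hat f_j:=\operatorname*{arg\,min}_{g\in\mathcal W^{j,2}(\mathbb D)}\Big\{\Lambda\|g-\tilde f_j\|^2_{L^2(\mathbb D_{\delta'})}+\delta'^{\,2j}|g|_j^2\Big\}$$

is well defined. We select the order by

$$\hat k:=\max\big\{i\le K:\ \|\hat f_i-\hat f_j\|_{L^2(\mathbb D)}\le\rho^{\,j}\text{ for all }j<i\big\}.$$

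The estimator $\hat f_{\hat k}$ depends on $\eta$, $K$, $s$, $\mathbb D$ and the sampling scheme. It does not depend on $k$, $M$ or $R$.

## 3. Error bounds and adaptiveness

### 3.1. The exact minimax risk

The rough part of $f$ does not affect the pilot estimator to first order.

**Proposition 3.1** (risk of the pilot estimator)**.** *Let sampling be regular and coarse of order $K$. Let $j\le k\le K$ and $p\ge2$. Then, uniformly over $\Theta_k(M,R)$,*

$$\big(E\|\tilde f_j-f\|^p_{L^2(\mathbb D_{\delta'})}\big)^{1/p}=o(\ell^k)+O(\rho^{\,j+\beta/2}).$$

Our main theorem shows that no estimator can get substantially closer to the boundary.

**Theorem 3.2** (width of the layer and exact risk)**.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta$ be given by (2). Then, for all $M,R>0$ and $\theta\ge0$,*

$$\lim_{n\to\infty}\frac{\mathcal R_n(\theta\delta)}{\delta^{2k}}=\frac{R^2(1-\theta)_+^{2k}}{\mu_k}.$$

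*In particular, the minimax risk on $\mathbb D$ is asymptotically equivalent to $R^2\delta^{2k}/\mu_k$.*

Regularity of the scheme is not required here. The dependence on $\theta$ shows that $\delta$ is intrinsic: the leading term disappears exactly when a layer of width $\delta$ is removed from the loss. The limit does not depend on $M$ or on the shape of $\mathbb D$.

The two square roots in (2) can be read as two frequencies. A perturbation of unit Sobolev norm that is spread over the layer has height of order $\delta^{k-1/2}$. Its local features are visible in the data up to frequency $t_k/(s\rho)$. A disturbance of height one outside $\mathbb D$ is visible up to frequency $t_*/(s\rho)$. The filter has to bridge the ratio of the two heights between these frequencies, and $\delta$ is the resulting delay.

**Corollary 3.3** (sharp sampling condition)**.** *Let Assumption 2.1 hold, let $T\to\infty$ and $\sup_n\Delta_n<\infty$. For every $k\in\mathbb N$ and $M,R>0$,*

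$$\mathcal R_n(0)=O\big(T^{-2k/(2k+d)}\big)\quad\Longleftrightarrow\quad\Delta\,T^{2/(2k+d)}\log T=O(1).$$

On our class, this replaces the condition $T\Delta=O(1)$ by a weaker one that cannot be improved. No relation between $k$ and $d$ is needed.

### 3.2. Adaptation to the degree of smoothness

Although the width of the layer depends on $k$, the constant can be approached without knowing $k$.

**Theorem 3.4** (sharp adaptation)**.** *Let Assumption 2.1 hold, and let sampling be regular and coarse of order $K$. There is a constant $C_K$, depending only on $K$, such that for all $\eta\in(0,1)$, $k\le K$, $M,R>0$ and $\theta\ge0$,*

$$\limsup_{n\to\infty}\ \delta^{-2k}\sup_{\Theta_k(M,R)}E\|\hat f_{\hat k}-f\|^2_{L^2(\mathbb D_{\theta\delta})}\le R^2\Big(\frac{(1-\theta)_+^{2k}}{\mu_k}+C_K\eta\Big).$$

*Here $\delta$ is given by (2) for the true order $k$.*

## 4. Examples

**Fixed mesh size.** Here $\omega\sim\frac12\log\log T$, so that

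$$\delta\sim\frac{(2k-1)s\sqrt\Delta}{2\pi}\,\frac{\log\log T}{\sqrt{\log T}} .$$

For $k=1$ and every dimension, the minimax risk is asymptotically

$$\frac{R^2s^2\Delta}{\pi^4}\,\frac{(\log\log T)^2}{\log T}.$$

**Polynomial mesh size.** If $\Delta=T^{-\gamma}$ with $0<\gamma\le2/(2k+d)$, then

$$\delta\sim\frac{2s}{\pi}\Big(\sqrt{1-\tfrac d2\gamma}-\sqrt{1-\tfrac{2k+d-1}2\gamma}\Big)\sqrt{\Delta\log T}.$$

The minimax risk is of order $(\Delta\log T)^k$. Note that $\log T$ now appears in the numerator. The layer exceeds the Brownian scale $\sqrt\Delta$ by an unbounded factor, and it is present along the whole boundary, however far from the origin.

These statements are asymptotic, and we make no claim about finite samples. Domains with corners in dimension $d\ge2$ and adaptation to $s$ are not covered.

## Appendix A. Proofs

Constants $C$ do not depend on $n$, on $x$, or on the triplet within its class. Inequalities are meant for large $n$, and $N$ denotes an arbitrarily large exponent. We write $\mathcal S$ for the Schwartz space and $\exp^*(g):=\sum_{i\ge0}g^{*i}/i!$, where $g^{*0}$ is the unit mass at zero.

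We use the following standard facts.

- For $0<r\le1$ and $0\le i\le k$, the interpolation and trace inequalities hold (Adams and Fournier 2003, Chapter 5):
$$|g|_i\le C\big(r^{k-i}|g|_k+r^{-i}\|g\|_{L^2(\mathbb D)}\big),\qquad\|g\|^2_{L^2(\partial\mathbb D)}\le C\big(r|g|_1^2+r^{-1}\|g\|^2_{L^2(\mathbb D)}\big).\tag{A1}$$
- There is an extension operator from $\mathbb D$ to $\mathbb R^d$ that is bounded both on $\mathcal W^{k,2}$ and on $L^\infty$ (Stein 1970, Chapter VI, Theorem 5).
- For $L$ centred i.i.d. variables $Z_i$ and $p\ge2$, we have $E|\sum Z_i|^p\le C_p\{(L\,EZ_1^2)^{p/2}+L\,E|Z_1|^p\}$ (Rosenthal 1970).

### A.1. Proof of Lemma 2.3

Since $m$ is real and even, $\operatorname{Re}Q=q$. This gives (a).

For (b), note that

$$B(u)=\rho^{c}e^{-\mathrm i\tau\ell u}\exp\Big(2\omega\int_0^\infty e^{\mathrm ius\rho y}m(y)\,dy\Big),$$

$$1/\overline{B(u)}=\rho^{-c}e^{-\mathrm i\tau\ell u}\exp\Big(-2\omega\int_0^\infty e^{-\mathrm ius\rho y}m(y)\,dy\Big).$$

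Expanding the exponentials gives convolution series that converge in total variation and have the stated supports.

For (c), we have $Q(0)=0$. Since $\pi|y|=\int(1-\cos ty)t^{-2}dt$, Fubini's theorem gives

$$Q'(0)=-\mathrm i\int|y|m(y)\,dy=-\mathrm i\tau .$$

All derivatives of $Q$ are bounded. Hence $|Q(t)+\mathrm i\tau t|\le Ct^2$ and $|Q'(t)+\mathrm i\tau|\le C|t|$. Now put $t=s\rho v/h$. The exponent of $B(v/h)$ and each of its derivatives in $v$ are then $O(\rho^2\omega h^{-2}(1+v^2))$. Together with (a), this proves (c). ∎

### A.2. Proof of Lemma 2.4

Define

$$q_k(t):=\min\{(t^2-t_k^2)_+/\gamma,\ k-\tfrac12\}\quad(\gamma>0),\qquad q_k(t):=(k-\tfrac12)1_{\{|t|>1\}}\quad(\gamma=0).$$

Since $t_*^2-t_k^2=\gamma(k-\frac12)$, the plateau is reached at $t_*$. For $\gamma>0$, integration by parts gives $\tau(q_k)=4(t_*-t_k)/(\pi\gamma)=\tau_k$. For $\gamma=0$, we have $\tau(q_k)=(2k-1)/\pi=\tau_k$.

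Let $\xi>0$ be small. For (a), mollify $(1+\xi)q_k(t/(1-\xi))$ on a scale so fine that the result $q$ vanishes near zero, is constant on $\{|t|\ge(1-\xi/2)t_*\}$, and satisfies $q(t)\ge q_k(t/(1-\xi/2))$. Then $\gamma q(t)>t^2-t_k^2$ for $t_k\le|t|<t_*$. For $|t|<t_k$ the required inequality is trivial.

For (b), mollify $(1-\xi)q_k(t/(1+\xi))$ so finely that $q(t)\le q_k(t/(1+\xi/2))$. Then $q$ vanishes on $\{|t|\le(1+\xi/2)t_k\}$, and $\gamma q(t)<t^2-t_k^2$ for $|t|>t_k$.

In both cases $\tau(q)\to\tau_k$ as $\xi\to0$, by dominated convergence. ∎

### A.3. Proof of Lemma 2.5

First let $g\in\mathcal W^{j,2}(0,2)$ and $\theta\in[0,1]$. Let $g_1$ be the Taylor polynomial of $g$ of degree $j-1$ at the point $1$. By scaling,

$$\|g-g_1\|^2_{L^2(\theta,1)}\le\frac{(1-\theta)^{2j}}{\mu_j}\|g^{(j)}\|^2_{L^2(0,1)} .$$

The embedding of $\mathcal W^{j,2}(1,2)$ into $C^{j-1}[1,2]$ is compact. Therefore, for every $\xi>0$,

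$$\|g_1\|_{L^2(0,1)}\le\xi\|g^{(j)}\|_{L^2(1,2)}+C_\xi\|g\|_{L^2(1,2)}.$$

For $\xi$ small we obtain

$$\int_\theta^1g^2\le\Big(\frac{(1-\theta)^{2j}}{\mu_j}+\frac\eta2\Big)\int_0^2|g^{(j)}|^2+C_\eta\int_1^2g^2 .$$

Now let $g$ be smooth on $\mathbb D$, which suffices by density. The coordinates $(z,r)\mapsto z+r\nu(z)$ on $\partial\mathbb D\times[0,2\delta']$ have Jacobian $1+O(\delta')$, and $r$ is the distance to the boundary. The $j$-th derivative along a normal is bounded by the Euclidean norm of the tensor of $j$-th derivatives. Apply the last inequality on each normal segment, rescaled by $\delta'$, and integrate over $\partial\mathbb D$. Adding $\|g\|^2_{L^2(\mathbb D_{\delta'})}$ gives the claim with $\Lambda=(2C_\eta+1)/\eta$. ∎

### A.4. Proof of Proposition 3.1

Let $\varphi:=e^{\Delta\psi}$, and let $S(x)$ be defined by (6) with $\psi$ in place of $\hat\psi$. Since $1-\cos y\le y^2/2$ and $\int f_\varepsilon\le M/\varepsilon$,

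$$|\varphi(u)|\ge C^{-1}e^{-\Delta s^2|u|^2/2}=C^{-1}T^{-(s\rho|u|)^2/2}.\tag{A2}$$

**i) The kernels.** By (5) and Lemma 2.3(c), the coefficients of $P$ are bounded and the kernels $G_x$ form a bounded subset of $\mathcal S$. By the choice of $P$, we have $\mathcal FG_x(v)=1+O(|v|^K)$ at zero. Thus $G_x$ has integral one and vanishing moments of orders $1,\dots,K-1$.

Lemma 2.3(c) also gives, for all $i$ and $N$,

$$|\nabla^i\mathcal FG_x(v)|\le C(1+|v|)^{-N}A_x\,T^{-(s\rho|v|/h)^2/2}.\tag{A3}$$

Outside the collar we may take $A_x=T^{2(s\rho/h)^2}$. In the collar, the tangential part of $v$ contributes $o(1)$ to $(s\rho|v|/h)^2$. So (4) allows us to take $A_x^2=T^{t_j^2-4\beta+o(1)}$ there.

Without the factor $\chi$, the kernel $G$ would be supported in $[-\tau\ell/h,\infty)$, by Lemma 2.3(b). On the support of $1-\chi$ we have $q=c$. Hence the factor $\chi$ changes $G$ by $\rho^c$ times a bounded sequence in $\mathcal S$. In the collar, therefore,

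$$\int_{\{hy\cdot\nu<-\tau\ell\}}|G_x(y)|\,dy\le C\rho^c.\tag{A4}$$

**ii) The bias.** Set $K_x(y):=h^{-d}G_x((y-x)/h)$. By (1) and Fourier inversion,

$$S(x)=b\cdot\nabla K_x(0)+\tfrac12\operatorname{tr}(\Sigma\nabla^2K_x(0))+\int\big(K_x(y)-K_x(0)-y\cdot\nabla K_x(0)1_{\{|y|\le\varepsilon\}}\big)f(y)\,dy .$$

On $\{|y|\le\varepsilon\}$, the function $K_x$ and its first two derivatives are $O(h^N)$. Thus

$$S(x)=\int G_x(y)f_\varepsilon(x+hy)\,dy+O(h^N).$$

Let $\bar f$ be the Stein extension of $f_{|\mathbb D}$. By (A1), its norms in $\mathcal W^{k,2}(\mathbb R^d)$ and $L^\infty(\mathbb R^d)$ are bounded. Replacing $f_\varepsilon$ by $\bar f$ changes the last integral by at most

$$C\int_{\{x+hy\notin\mathbb D\}}|G_x(y)|\,dy .\tag{A5}$$

Outside the collar, $x+hy\notin\mathbb D$ forces $|y|\ge\rho^{1-\beta}/h\ge\rho^{-\beta/2}$. So (A5) is $O(\rho^N)$ there.

In the collar, let $z$ be the boundary point nearest to $x$. Suppose that $hy\cdot\nu\ge-\tau\ell$ and $h|y|\le\ell^{3/4}$. Then $x+hy-z$ has normal component at least $\eta\ell$ and length at most $2\ell^{3/4}$. Since $\ell^{3/2}=o(\ell)$, the uniform interior ball condition gives $x+hy\in\mathbb D$. The region $h|y|>\ell^{3/4}$ contributes $O(\rho^N)$. By (A4), the quantity (A5) is thus $O(\rho^c)$.

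The collar has volume $O(\rho^{1-\beta})$. By (4), the squared $L^2$-norm of (A5) is therefore $O(\rho^{2j+\beta})$.

Finally, $|G_x(y)|\le C(1+|y|)^{-K-d-1}$ for all $x$. Taylor's formula, the vanishing moments and Minkowski's inequality show that $\int G_x(y)\bar f(x+hy)\,dy-\bar f(x)$ has $L^2$-norm $O(h^k)=o(\ell^k)$. Altogether,

$$\|S-f\|_{L^2(\mathbb D_{\delta'})}=o(\ell^k)+O(\rho^{\,j+\beta/2}).\tag{A6}$$

**iii) Linearisation.** Let $\zeta:=\hat\varphi/\varphi-1$ and $\Omega_n:=\{\sup_{|u|\le U}|\zeta(u)|\le\frac12\}$.

Since $E|X_\Delta|\le C$, Markov's inequality shows that $\hat\varphi-\varphi$ has Lipschitz constant at most $T^N$ with probability $1-O(T^{-N})$. Cover the ball by a grid of mesh size $T^{-N-1}$, which has polynomially many points. At each grid point, (A2) and Hoeffding's inequality give $P(|\zeta|>\frac14)\le4\exp(-T^{1-t_\circ^2}/C)$. As $t_\circ<1$, we obtain $P(\Omega_n^c)=O(T^{-N})$.

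On $\Omega_n$ we have $\Delta(\hat\psi-\psi)=\operatorname{Log}(1+\zeta)$, which differs from $\zeta$ by at most $|\zeta|^2$. Hence

$$\hat S(x)-S(x)=\frac1T\sum_{i=1}^{T/\Delta}\big(w(\Delta_i^nX)-Ew(X_\Delta)\big)+\mathrm{Rem},$$

where

$$w(y):=(2\pi)^{-d}\int e^{\mathrm iu\cdot(y-x)}\frac{\mathcal FG_x(-hu)}{\varphi(u)}\,du .$$

The $L^p(P)$-norm of $|\zeta(u)|^2$ is at most $C\Delta T^{-1}|\varphi(u)|^{-2}$. Using (A2), (A3) and $Th^d=T^{t_*^2+o(1)}$, we get

$$\|\mathrm{Rem}\,1_{\Omega_n}\|_{L^p(P)}\le\frac{CA_xT^{t_\circ^2/2}}{Th^d}\le\frac{CA_x}{\sqrt{Th^d}}.\tag{A7}$$

**iv) The variance.** By (A2) and (A3), $\|w\|_\infty\le CA_xh^{-d}$. We claim that

$$Ew(X_\Delta)^2\le C\,\Gamma^2\Delta A_x^2h^{-d},\tag{A8}$$

where $\Gamma=1$ if $\gamma>0$, and $1\le\Gamma=T^{o(1)}$ if $\gamma=0$. For $\gamma=0$ this follows from the bound on $\|w\|_\infty$, because $\Delta h^d=T^{o(1)}$.

Let $\gamma>0$ and $f_1:=f1_{\{\Delta^{1/4}<|y|\le\varepsilon\}}$, so that $\Delta\int f_1\le C\Delta^{1/2}$. Decompose $X_\Delta=Y+Z$ into independent parts, where $Z$ is compound Poisson with intensity $\Delta(f_1+f_\varepsilon)$. Define $w_0$ like $w$, with the characteristic function $\varphi_Y$ of $Y$ in place of $\varphi$. The bound (A2) holds for $\varphi_Y$ too. Hence

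$$\|w_0\|_\infty\le CA_xh^{-d},\qquad\|w_0\|_{L^2}^2\le CA_x^2h^{-d}.$$

Both the law of $Z$ and the variation of the signed measure with Fourier transform $1/\varphi_Z$ are dominated by $C\exp^*(\Delta f_1+\Delta f_\varepsilon)$. The Cauchy–Schwarz inequality gives

$$Ew(X_\Delta)^2\le C\,E\int w_0(Y+z)^2\,\exp^*(2\Delta f_1+2\Delta f_\varepsilon)(dz).$$

The measure on the right is the sum of $\exp^*(2\Delta f_1)$ and a measure with density at most $C\Delta$. The latter contributes at most $C\Delta\|w_0\|_{L^2}^2$. The former has bounded total mass. Its mass outside $\{|z|\le a/4\}$ is at most $C\Delta^{a/(8\varepsilon)}\le C\Delta^{d+1}$, since more than $a/(4\varepsilon)$ jumps are needed to get there.

The jumps in $Y$ have norm at most $\Delta^{1/4}$, and its drift is $O(\Delta^{3/4})$. Also $\Delta U=O(\sqrt{\Delta\log T})$. Therefore,

$$|\nabla^i\log\varphi_Y(u)|\le C_i\Delta^{i/4}\qquad(i\ge1,\ |u|\le U).$$

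At $u=0$ this bounds the cumulants of $Y$, so $P(|Y|>a/4)=O(\Delta^N)$. Moreover, $h\le\Delta^{1/4}$, and $|y-x|\ge a/2$ whenever $|y|\le a/2$. Repeated integration by parts with (A3) thus gives $|w_0(y)|\le C\Delta^NA_xh^{-d}$ for $|y|\le a/2$.

In total, $Ew(X_\Delta)^2\le C\Delta A_x^2h^{-d}+C\Delta^{d+1}A_x^2h^{-2d}$. Since $\Delta\le h$, this proves (A8).

**v) Conclusion.** Rosenthal's inequality, (A7), (A8) and $Th^d\ge1$ yield

$$\|(\hat S(x)-S(x))1_{\Omega_n}\|^2_{L^p(P)}\le\frac{C\,\Gamma^2A_x^2}{Th^d}.$$

By Minkowski's inequality, it remains to integrate the right-hand side over $x$. The collar contributes at most

$$\rho^{1-\beta}\,T^{t_j^2-t_*^2-4\beta+o(1)}=\rho^{2j-\beta}\,T^{-4\beta+o(1)}\le\rho^{2j+\beta},$$

because $\rho\ge1/T$.

Outside the collar, $A_x\le T^{2\omega^{-3/2}}$. If $\gamma>0$, this is bounded, and the contribution is $o(\ell^{2K})$ by (5). If $\gamma=0$, the contribution is $T^{-1+o(1)}=o(\ell^{2K})$.

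Truncation to $[0,1/\rho]$ does not increase the error, since $0\le f\le M$ on $\mathbb D$. On $\Omega_n^c$ the error is at most $C/\rho$. Together with (A6), this completes the proof. ∎

### A.5. Proof of Theorem 3.2

By passing to subsequences, we may assume that the scheme is regular.

**Upper bound.** Let $g:=\hat f_j-f$. The first-order condition for $\hat f_j$ gives

$$\mathfrak B(g,g)=\Lambda\langle\tilde f_j-f,g\rangle_{L^2(\mathbb D_{\delta'})}-\delta'^{\,2j}\langle f,g\rangle_j .\tag{A9}$$

By the Cauchy–Schwarz inequality,

$$\mathfrak B(g,g)\le\Lambda\|\tilde f_j-f\|^2_{L^2(\mathbb D_{\delta'})}+\delta'^{\,2j}|f|_j^2 .\tag{A10}$$

Take $j=k$, with any $K\ge k$ for which sampling is coarse; $K=k$ will do. Lemma 2.5 and Proposition 3.1 give

$$E\|\hat f_k-f\|^2_{L^2(\mathbb D_{\theta\delta})}\le R^2\Big(\frac{(\delta'-\theta\delta)_+^{2k}}{\mu_k}+\eta\,\delta'^{\,2k}\Big)+o(\ell^{2k}).$$

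By (3) and $\tau_k\ge1/\pi$, we have $\limsup\delta'/\delta\le1+2\pi\eta$. Hence

$$\limsup\ \delta^{-2k}\sup_{\Theta_k(M,R)}E\|\hat f_k-f\|^2_{L^2(\mathbb D_{\theta\delta})}\le R^2\Big(\frac{(1-\theta)_+^{2k}}{\mu_k}+C_K\eta\Big).\tag{A11}$$

Letting $\eta\to0$ proves the upper bound.

**Lower bound.** We may assume $\theta<1$. Fix a small $\eta>0$, and take $q,c,\tau,t'$ from Lemma 2.4(b). Choose $t''\in(t_k,t')$ and a smooth even $\chi$ with $1_{[-t'',t'']}\le\chi\le1_{[-t',t']}$. Since $q$ is bounded, there are $\beta>0$ and $\tilde\sigma\in(0,s)$ such that

$$(\tilde\sigma/s)^2t^2-\gamma q(t)\ge t_k^2+\beta\qquad(|t|\ge t'').\tag{A12}$$

**i) Concealing a bump.** Let $g_0\in C_c^\infty(-\infty,\tau)$ be real, with $\int_0^\infty|g_0^{(k)}|^2=1$. We define real Schwartz functions $g_n^{\rm low}$ and $g_n$ by

$$\mathcal Fg_n^{\rm low}(v):=\frac{\mathcal Fg_0(v)\,\chi(v/\omega)}{\overline{B(v/\ell)}},\qquad\mathcal Fg_n(v):=\frac{\mathcal Fg_0(v)\,(\chi(v/\omega)-1)}{\overline{B(v/\ell)}} .$$

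By Lemma 2.3(b), the difference $g_n^{\rm low}-g_n$ is supported in $(-\infty,0)$. Since $q=0$ on the support of $\chi$, Lemma 2.3(c) with $h=\ell$ shows that $g_n^{\rm low}\to g_0$ in $\mathcal S$. Consequently:

- on $[0,\infty)$, $g_n$ converges to $g_0$ in every Schwartz seminorm;
- $\mathcal Fg_n$ vanishes on $\{|v|\le t''\omega\}$, and in particular $\int g_n=0$;
- $|\partial^i\mathcal Fg_n(v)|\le C(1+|v|)^{-N}\rho^{-q(v/\omega)}$, and hence $|g_n(y)|\le C\rho^{-c}(1+|y|)^{-N}$.

**ii) The hypotheses.** Write $x=(x_1,x')$, and let $z$ be a point of $\mathbb D$ with minimal first coordinate. Near $z$, the set $\mathbb D$ has the form $\{x_1\ge\Phi(x')\}$ with $\Phi\in C^2$ and $\nabla\Phi(z')=0$.

In the cube $z'+[0,\omega^{-2}]^{d-1}$, place $J:=\lfloor\omega^{-2}/h_0\rfloor^{d-1}$ non-overlapping cubes $x_i'+[0,h_0]^{d-1}$ of side $h_0:=\ell\omega$. Let $a_i$ be the minimum of $\Phi$ on the $i$-th cube. Take $\kappa_0\in C_c^\infty((0,1)^{d-1})$ with $\int\kappa_0^2=1$, and set

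$$g_{n,i}(x):=\alpha\,g_n\Big(\frac{x_1-a_i}{\ell}\Big)\,\kappa_0\Big(\frac{x'-x_i'}{h_0}\Big),\qquad\alpha^2J\ell h_0^{d-1}:=(1-\eta)^2R^2\ell^{2k}.$$

For $d=1$, this is read with $J=1$, $a_1=z$ and $\kappa_0=1$. Note that $\alpha=\rho^{k-1/2}\omega^{O(1)}$ and $J=\rho^{1-d}\omega^{O(1)}$.

The functions $g_{n,i}$ are supported in parallel cylinders with disjoint interiors. In the $i$-th cylinder, all points of $\mathbb D$ satisfy $x_1\ge a_i$. Every derivative in $x'$ costs a factor $1/\omega$ relative to one in $x_1$. For $\xi\in[-1,1]^J$, step i) therefore gives

$$\Big|\sum_i\xi_ig_{n,i}\Big|_k\le(1-\eta)R+o(1).\tag{A13}$$

The slope of $\Phi$ is $O(\omega^{-2})$ near the cubes, so $\Phi$ varies by $o(\ell)$ on each of them. In the $i$-th cylinder, a point of $\mathbb D$ with $x_1-a_i\le\tau\ell$ thus has distance $x_1-a_i+o(\ell)$ from the boundary. By (3),

$$\sum_i\|g_{n,i}\|^2_{L^2(\mathbb D_{\theta\delta})}\ge(1-\eta)^2R^2\ell^{2k}\Big(\int_{\theta\tau_k}^\infty g_0^2+o(1)\Big).\tag{A14}$$

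Fix $\sigma\in(\tilde\sigma,s)$. Let $f_0(x):=c_0(1+|x|^2)^{-d-1}$ and $f_\xi:=f_0+\sum_i\xi_ig_{n,i}$. Since $c<k-\frac12$, we have $\alpha\rho^{-c}\to0$. Hence $f_0/2\le f_\xi\le2f_0$ on $\mathbb R^d$.

Under the hypothesis $\xi$, let $X$ be the sum of a Brownian motion with covariance $\sigma^2I$ and an independent compound Poisson process with Lévy density $f_\xi$. For $c_0>0$ small enough, (A13) shows that all these triplets lie in $\Theta_k(M,R)$. The jump rate $\lambda=\int f_\xi$ does not depend on $\xi$.

**iii) The information in one coordinate.** Let $\mathcal N$ be the centred Gaussian density with covariance $\Delta\sigma^2I$. The density of an increment is $p_\xi=e^{-\lambda\Delta}\mathcal N*\exp^*(\Delta f_\xi)$. Thus

$$p_\xi\ge\sum_{r\ge1}\frac{e^{-\lambda\Delta}\Delta^r}{r!}\,\mathcal N*f_\xi^{*r},\qquad\partial_{\xi_i}p_\xi=\sum_{r\ge1}\frac{e^{-\lambda\Delta}\Delta^r}{(r-1)!}\,\mathcal N*g_{n,i}*f_\xi^{*(r-1)}.$$

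We apply the Cauchy–Schwarz inequality first to the sum and then to the convolution with $f_\xi^{*(r-1)}$. This gives

$$I_i(\xi):=\int\frac{(\partial_{\xi_i}p_\xi)^2}{p_\xi}\le\sum_{r\ge1}\frac{e^{-\lambda\Delta}\Delta^r\,r\,\lambda^{r-1}}{(r-1)!}\int\frac{(\mathcal N*g_{n,i})^2}{\mathcal N*f_\xi}.$$

The sum equals $\Delta(1+\lambda\Delta)$. Since $\Delta$ is bounded, $\mathcal N*f_\xi\ge C^{-1}(1+|x|^2)^{-d-1}$. By Plancherel's theorem, the last integral is therefore at most $C$ times the sum of the squared $L^2$-norms of the derivatives of $\mathcal F\mathcal N\cdot\mathcal Fg_{n,i}$ up to order $d+1$.

Put $t=s\rho u_1$. Each such derivative of $\mathcal F\mathcal N$ is at most $Ce^{-\Delta\tilde\sigma^2|u|^2/2}\le CT^{-(\tilde\sigma/s)^2t^2/2}$. By step i) and (A12),

$$\frac T\Delta I_i(\xi)\le\frac{CT\ell^{2k}}{J}\sup_{|t|\ge t''}\rho^{-2q(t)}T^{-(\tilde\sigma/s)^2t^2}\le T^{t_k^2+o(1)}\,T^{-t_k^2-\beta+o(1)}\to0,$$

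uniformly in $i$ and $\xi$.

Consider two vertices of $[-1,1]^J$ that differ in the $i$-th coordinate only. The squared $L^2$-distance between the corresponding functions $\sqrt{p_\xi}$ is at most $\sup_\xi I_i(\xi)$. Squared Hellinger distances are subadditive over independent observations. Hence the total variation distance between the laws of the two samples tends to zero, uniformly.

**iv) Assouad's argument.** Let $\hat f$ be any estimator. On the intersection of the $i$-th cylinder with $\mathbb D_{\theta\delta}$, the parallelogram law gives

$$\|\hat f-f_0-g_{n,i}\|^2+\|\hat f-f_0+g_{n,i}\|^2\ge2\|g_{n,i}\|^2.$$

Average the risk over $\xi\in\{-1,1\}^J$, and use step iii) and (A14). We obtain

$$\liminf\ \ell^{-2k}\mathcal R_n(\theta\delta)\ge(1-\eta)^2R^2\int_{\theta\tau_k}^\infty g_0^2 .$$

Restrictions of functions in $C_c^\infty(-\infty,\tau)$ are dense in $\{g\in\mathcal W^{k,2}(0,\tau):g(\tau)=\dots=g^{(k-1)}(\tau)=0\}$. So the supremum of the last integral over $g_0$ is $(\tau-\theta\tau_k)_+^{2k}/\mu_k$. Letting $\eta\to0$ and using (3) completes the proof. ∎

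### A.6. Proof of Corollary 3.3

Suppose that $\Delta T^{2/(2k+d)}\log T$ is unbounded. Then Assumption 2.2 holds along a regular subsequence. By Theorem 3.2 and (3), $T^{2k/(2k+d)}\mathcal R_n(0)\to\infty$ along this subsequence.

Conversely, suppose that it is bounded, and that $L_n:=T^{2k/(2k+d)}\mathcal R_n(0)\to\infty$ along a subsequence. Let $L_n':=\min\{L_n^{1/(2k)},\log T\}$. Retain only the observations on a coarser grid whose mesh size $\Delta'$ is an integer multiple of $\Delta$ with

$$\Delta'\sim L_n'\,T^{-2/(2k+d)}/\log T .$$

The new time horizon is asymptotically equivalent to $T$. The new scheme satisfies Assumption 2.2 with $\gamma=2/(2k+d)$. Theorem 3.2 yields $\mathcal R_n(0)\le C(\Delta'\log T)^k$. Hence $L_n\le CL_n^{1/2}$, a contradiction. ∎

### A.7. Proof of Theorem 3.4

Let the triplet lie in $\Theta_k(M,R)$, and let $j<k$. By (A1), the norm of $f$ in $\mathcal W^{j+1,2}(\mathbb D)$ is bounded. For $g\in\mathcal W^{j,2}(\mathbb D)$, we integrate by parts once and apply the trace inequality to the $j$-th derivatives of $f$. This gives

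$$|\langle f,g\rangle_j|\le C\big(|g|_{j-1}+\|\nabla^{j-1}g\|_{L^2(\partial\mathbb D)}\big).$$

By (A1) with $r=\ell$ and by Lemma 2.5, the right-hand side is at most

$$C\ell^{1/2}\big(|g|_j+\ell^{-j}\|g\|_{L^2(\mathbb D)}\big)\le C\ell^{1/2-j}\,\mathfrak B(g,g)^{1/2}.$$

Inserting this into (A9) and using Lemma 2.5 again, we obtain

$$\|\hat f_j-f\|_{L^2(\mathbb D)}\le C\big(\|\tilde f_j-f\|_{L^2(\mathbb D_{\delta'})}+\ell^{\,j+1/2}\big).$$

By Proposition 3.1, there is thus a $\beta'>0$ such that, for every $p\ge2$, the $L^p(P)$-norm of $\|\hat f_j-f\|_{L^2(\mathbb D)}$ is $O(\rho^{\,j+\beta'})$. By (A10), the $L^p(P)$-norm of $\|\hat f_k-f\|_{L^2(\mathbb D)}$ is $O(\ell^k)=O(\rho^{\,j+1/2})$. Markov's inequality with large $p$ yields

$$P(\hat k<k)\le\sum_{j<k}P\big(\|\hat f_k-\hat f_j\|_{L^2(\mathbb D)}>\rho^{\,j}\big)=O(\rho^N).$$

The errors of $\hat f_1,\dots,\hat f_{k-1}$ have bounded fourth moments. By the Cauchy–Schwarz inequality, the event $\{\hat k<k\}$ therefore contributes $o(\delta^{2k})$ to the risk.

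On $\{\hat k\ge k\}$, the definition of $\hat k$ gives $\|\hat f_{\hat k}-\hat f_k\|_{L^2(\mathbb D)}\le\rho^k$. This is $o(\delta^k)$, because $\delta/\rho\asymp\omega\to\infty$. The claim now follows from (A11). ∎
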